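# Sequential Importance Sampling with Polynomially Bounded Weights for Tables, Digraphs and Tournaments with P-Stable Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a sequential algorithm that generates zero–one tables, simple digraphs and tournaments with prescribed degrees. It never reaches a dead end, and it reports the probability of its output. For every P-stable family of degrees, it runs in polynomial time and gives each realization at least an inverse polynomial fraction of its uniform probability. P-stable means that a smallest perturbation of the degrees multiplies the number of realizations by at most a polynomial. For such families the importance weights therefore have polynomial relative variance, a rejection step gives exactly uniform samples, and a deterministic Bethe formula gives the count within a polynomial factor. These families include heavy-tailed margins, dense margins with boundedly many distinct row sums, and the standard counterexamples to sequential importance sampling. Undirected graphs are not covered.

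## 1. Introduction

Sequential importance sampling builds a random object $G$ one choice at a time, records its probability $\sigma(G)$, and uses $1/\sigma(G)$ as a weight. [Blitzstein and Diaconis 11] showed how a combinatorial characterization keeps such an algorithm from getting stuck, as part of a program that includes tables, digraphs and tournaments. Their Section 8.3 leaves the variance open. The available guarantees require very sparse degrees, and one large row together with one large column can already force exponentially many trials. They ask how far these restrictions can be relaxed.

We show that, with a suitable proposal, a stability condition can replace them. Our bound applies to the *largest* weight, so no rare unsampled object can invalidate an error estimate.

Tables, digraphs and tournaments can all be viewed as orientations of a host graph on $n\ge2$ vertices in which each vertex $v$ wins a prescribed number $d_v$ of edges (Section 2). Let $N(d)$ be the number of these *realizations*, and assume $N(d)>0$. For $\kappa\ge n$, call $d$ *$\kappa$-stable* if

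$$\sum_{u\ne v}N(d+\mathbf 1_u-\mathbf 1_v)\le\kappa N(d).$$

A family is *P-stable* if $\kappa$ can be taken polynomial in $n$. The notion originates in [Jerrum and Sinclair 90].

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Given degrees $d$ of a zero–one table, simple digraph or tournament, and any $\kappa\ge n$, Algorithm 1 runs in time $\kappa^{O(1)}$. It computes a number $B$ deterministically, and outputs a realization $G$ together with its probability $\sigma(G)$. Moreover:*

(a) *Every realization satisfies $\sigma(G)\ge\kappa^{-C}/B$.*

(b) *If $d$ is $\kappa$-stable, then $B\le eN(d)$. In that case every realization satisfies*

$$\frac1{\sigma(G)}\le e\,\kappa^{C}N(d).$$

The proposal comes from belief propagation, with two additions. We order the vertices so that every edge is more likely to be won by its later endpoint. We also give each vertex a correction, computed by a one-dimensional recursion, that pays in advance for its effect on later steps. The proof shows that these payments total $O(\log\kappa)$.

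Section 2 gives examples of stable degrees, and Section 3 reviews earlier work. The algorithm is in Section 4. Section 5 reduces the theorem to an inequality at one vertex, which is proved in Sections 6–8. Running time and applications follow in Sections 9 and 10.

## 2. Score Sequences

**Definition 2.1.** A *host* is a complete graph or a complete bipartite graph, from which a matching may have been deleted. An orientation names a *winner* for each edge. The *score* of a vertex is the number of edges it wins.

Orientations of a complete graph are tournaments. For a zero–one table, each cell is an edge between a row and a column, won by the row when the entry is 1. Fixing the scores then fixes the margins. Deleting the diagonal of a square table gives loopless digraphs with given in-degrees and out-degrees, with opposite arcs allowed.

**Proposition 2.2.**

(a) *Margins of a table with at most $k$ distinct row sums are $n^{4k+3}$-stable, whatever the column sums.*

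(b) *Consider a table or digraph with $M$ ones and maximum margins $r_{\max},c_{\max}$. Let $J$ be the total of the $r_{\max}+2$ largest column sums and the $c_{\max}+2$ largest row sums. If $J+3<M$, the margins are $n^6$-stable.*

*Proof.* Direct edges from winner to loser. An orientation with scores $d+\mathbf 1_u-\mathbf 1_v$ differs from a realization by a unit flow from $u$ to $v$. It therefore contains a path from $u$ to $v$, and reversing any such path gives a realization. If shortest paths always have length at most $L$, we may take $\kappa=n^{L+1}$.

For (a), let $v_i,v_{i+4}$ be interior rows on a shortest path. Since there is no shortcut, the support of row $v_i$ is contained in that of row $v_{i+4}$. Column $v_{i+5}$ makes the containment strict. Hence $(L-2)/4\le k$.

For (b), fix a column $c$ and a row $i$. At most $J+2$ ones lie in a row that does not have a 0 in column $c$, or in a column that does not have a 0 in row $i$. (A deleted cell does not count as a 0.) There are at least $M-1$ ones, so some other one $(i',j')$ exists. It gives a walk $c\to i'\to j'\to i$. Hence $L\le5$. □

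Part (b) includes power-law margins of any exponent above 2. See [Erdős et al. 22] for other P-stable families.

## 3. Earlier Algorithms

### 3.1. Sequential Methods

The proposals of [Chen et al. 05] and [Harrison and Miller 13] for tables perform well in experiments. Rigorous bounds are known for bounded row sums and column sums with $\sum c_j^2=O(M)$ and $c_{\max}=o(\sqrt M)$ [Blanchet 09], and for maximum degree $O(M^{1/4-\epsilon})$ [Bayati et al. 10]. In the other direction, [Bezáková et al. 12] prove that the proposal of Chen et al. can fail exponentially when all but one row sum and all but one column sum equal 1. Proposition 2.2 covers both positive regimes and these counterexamples.

For dense permanents, [Huber 06] obtained bounded weights from an upper bound of product form that decreases along the sampling tree. Our correction follows this idea.

### 3.2. Markov Chains

Markov chains sample and approximately count tables with all margins [Jerrum et al. 04]. The switch chain is now known to mix rapidly for all tables [Fu et al. 26] and all undirected degree sequences [OpenAI 26]. Thus polynomial-time sampling alone is not new. These results do not supply computable output probabilities or deterministic estimates of the count.

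### 3.3. Deterministic Bounds

For general tables, the estimates of [Barvinok 10] and [Gurvits 15] are accurate within a factor $e^{O(n\log n)}$. For the Bethe approximation to permanents, see [Vontobel 13]. Its validity as a *lower* bound is due to [Gurvits 11], and was extended by [Anari and Oveis Gharan 17] and [Straszak and Vishnoi 19]. Theorem 1.1(b) uses their method. Our contribution is part (a), which also gives an upper bound on the count.

## 4. The Sequential Algorithm

Throughout, $C,c>0$ denote absolute constants that may change from line to line, as do the constants implicit in $\lesssim$ and $\asymp$. We write $\mathrm{KL}(\pi\|q)$ for the relative entropy of two Bernoulli laws. It is at least $(\pi-q)^2/(2\max(\pi,q))$, and the same bound holds with $\pi,q$ replaced by $1-\pi,1-q$.

### 4.1. Subsets of Fixed Size

Give positive weights to finitely many items, and let $e_k$ be their elementary symmetric functions. The *size-$T$ law* chooses a $T$-subset with probability proportional to the product of its weights. We use the following standard facts [Pitman 97, Borcea et al. 09, Wagner 11].

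**(F1)** The ratio $e_k/e_{k-1}$ decreases in $k$ and increases in each weight. Inclusion probabilities increase with $T$ and are ordered like the weights. Inclusion indicators are negatively correlated.

**(F2)** The polynomial $e_k$ is real stable and is log-concave on the positive orthant. Products, real specializations, coefficient extraction and $\partial_x+\partial_y$ preserve real stability, unless they give zero. If $a+bx+cy+dxy$ is real stable, then $ad\le bc$.

**(F3)** Let $S$ be an integer plus a sum of independent Bernoulli variables. Put

$$s_S=\sqrt{1+\operatorname{Var}S},\qquad \operatorname{env}^S_A(k)=s_S^{-1}e^{-A|k-ES|/s_S}.$$

The law of $S$ is log-concave, its modes lie within 1 of its mean, and its maximum is $\asymp1/s_S$. It differs from the normal density with the same mean and variance by $O(1/\operatorname{Var}S)$ uniformly. Tilting by $e^{\pm AS/s_S}$ gives $P(S=k)\le C_A\operatorname{env}^S_A(k)$ for every fixed $A$.

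**Lemma 4.1.** *Let $p_i$ be the inclusion probabilities of the size-$T$ law. Put $v=\sum p_i(1-p_i)$ and $\tau=e_{T-1}e_{T+1}/e_T^2$. Then*

$$\frac1{1+v}\le1-\tau\lesssim\frac1{1+v},\qquad \tau\gtrsim\min(1,v).$$

*Proof.* Take independent samples $S,S'$ and let $k=|S'\setminus S|$. Grouping pairs of subsets by their union and intersection gives $\tau=E[k/(k+1)]$. We have $Ek=v$. Conditioning on $S$ and using negative correlation twice gives $\operatorname{Var}k\le2v$. The three bounds follow from Jensen's inequality, Chebyshev's inequality, and $P(k\ge1)\ge(Ek)^2/Ek^2$. □

### 4.2. Belief Propagation

Put $\gamma=\kappa^{-3}$. The *items* of a vertex $v$ are its edges $vw$, with weights $m_{vw}>0$, together with $4n$ *spares*. Half the spares have weight $\gamma$ and half have weight $1/\gamma$. Let $\rho_v$ be the law on these items of size $T_v=d_v+2n$. The belief propagation equations are

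$$m_{wv}=\frac{e_{T_v}}{e_{T_v-1}}\quad\text{evaluated on the items of $v$ other than $vw$.}\tag{4.1}$$

At a solution, $\rho_v$ and $\rho_w$ agree that $v$ wins $vw$ with probability $m_{vw}/(m_{vw}+m_{wv})$.

**Lemma 4.2.**

(a) *For any edge weights, a ratio $e_k/e_{k-1}$ with $|k-T_v|\le1$, formed from the items of $v$ with at most two omitted, lies in $[\kappa^{-6},\kappa^6]$.*

(b) *The iteration (4.1) contracts the supremum norm of the log weights by a factor $1-\kappa^{-C}$. In particular there is a unique solution.*

(c) *At the solution, the vertices can be numbered so that every edge is won by its earlier endpoint with probability at most $1/2$.*

*Proof.* (a) By (F1), it suffices to send all edge weights to $0$ or to $\infty$. Each limit is a ratio of consecutive nonzero elementary symmetric functions of spares, so it lies in $[\gamma/4n,4n/\gamma]$.

(b) The logarithmic derivative of (4.1) in the weight of an item is the increase in its inclusion probability from size $T_v-1$ to size $T_v$. These increases are nonnegative and sum to 1. The odds of a spare lie in $[\kappa^{-9},\kappa^9]$ by (a), and grow by a factor at least $1+1/(2n)$ by Lemma 4.1. So the edges account for at most $1-\kappa^{-C}$ of the sum.

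(c) Suppose that on some cycle each vertex $i$ beats $i+1$ with probability above $1/2$. Then $m_{i,i+1}>m_{i,i-1}$ by (F1). Let $E_k$ refer to the other items of $i$, and put $f(z)=(E_{T_i}+zE_{T_i-1})/(E_{T_i-1}+zE_{T_i-2})$. Then

$$\frac{m_{i-1,i}}{m_{i+1,i}}=\frac{f(m_{i,i+1})}{f(m_{i,i-1})}<\frac{m_{i,i+1}}{m_{i,i-1}}.$$

The two sides have the same product around the cycle, a contradiction. □

Fix this solution and numbering. Put

$$Z_v=\gamma^{2n}e_{T_v},\qquad B=\frac{\prod_vZ_v}{\prod_{vw}(m_{vw}+m_{wv})}.$$

For an edge $jt$ with $j<t$, an *upset* is a win by $j$. Let $Y_{jt}$ be its indicator and $p_{jt}\le1/2$ its probability.

### 4.3. The Correction

Let $V_t=1+\sum p(1-p)$, summed over the inclusion probabilities of $\rho_t$, and put

$$\ell_t(q)=\min\{1+\log V_t,\ -\log(1-q)\}.$$

Thus $q\le\ell_t(q)\le V_t$. Let $q_{jt}(x)$ be the probability under $\rho_j$ that $Y_{jt}=1$, given that $j$ wins exactly $x$ of its edges to vertices $\ge t$. Define

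$$h_t=\max_{j<t,\ x\ge1}x^{-3}\ell_t(q_{jt}(x)),\qquad\lambda_t=C_1h_t/V_t,$$

$$P_{jt}(\pi)=\min_{0\le q\le1}\Big\{\mathrm{KL}(\pi\|q)+C_0(q-p_{jt})^2\,\frac{1+\ell_t(q)}{V_t}\Big\}.$$

The maximum is over neighbors and feasible $x$, and is zero if there are none. The absolute constants $C_0,C_1$ are fixed in Sections 6 and 7.

Start from $u_{j,n+1}(0)=0$. For $t>j$, put $u_{jt}=u_{j,t+1}$ if $jt$ is not an edge. Otherwise put

$$u_{jt}(x)=\max_{0\le\pi\le1}\big\{\pi u_{j,t+1}(x-1)+(1-\pi)u_{j,t+1}(x)-\mathrm{KL}(\pi\|q_{jt}(x))+P_{jt}(\pi)-\lambda_t\pi\big\}.\tag{4.2}$$

The entropy term excludes infeasible transitions. Write $u_j=u_{j,j+1}$.

> **Algorithm 1.**
>
> *Input:* a host, feasible scores $d$, and $\kappa\ge n$.
>
> 1. Solve (4.1), number the vertices, and compute $B$ and the tables (4.2).
> 2. For $t=1,\dots,n$, carry out steps 3–5.
> 3. For each earlier neighbor $j$, let $x_j$ be the number of wins it still needs. Put
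> $$F_j(1)=\frac{q_{jt}(x_j)}{p_{jt}}e^{u_{j,t+1}(x_j-1)},\qquad F_j(0)=\frac{1-q_{jt}(x_j)}{1-p_{jt}}e^{u_{j,t+1}(x_j)}.$$
> 4. For a pattern $y$ of upsets on the earlier edges of $t$, let $x(y)$ be the number of wins that $t$ would still need. Give $y$ the weight
> $$\rho_t\big(\text{pattern }y\text{ and }x(y)\text{ later wins}\big)\ e^{u_t(x(y))}\prod_jF_j(y_j).$$
> 5. Draw the coordinates of $y$ one at a time from the conditional laws defined by these weights. If only one value of a coordinate extends to a realization, take that value instead.
>
> *Output:* the orientation, and the product $\sigma$ of the probabilities used.

Extendability in step 5 is a maximum flow problem. Every extendable choice has positive weight, so the algorithm never gets stuck.

## 5. Proof that the Weights Are Bounded

Define

$$\varepsilon_{jt}=\max_{s\ge t}\frac{p_{js}}{V_s},\qquad \eta_j=\varepsilon_{j,j+1}+\sum_{t>j}\varepsilon_{jt}h_t,$$

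with $p_{js}=0$ for nonedges. In particular, $\sum_tp_{jt}h_t/V_t\le\eta_j$.

At a vertex $t$, abbreviate $p_j=p_{jt}$ and $Y_j=Y_{jt}$. Let $L=\sum_{j<t}Y_j$, and let $X$ be the number of later edges won by $t$. For any vector $q$ with entries in $[0,1]$, indexed by the earlier neighbors, put

$$\Gamma_q(f)=E_{\rho_t}\Big[f\prod_j\Big(\frac{q_j}{p_j}\Big)^{Y_j}\Big(\frac{1-q_j}{1-p_j}\Big)^{1-Y_j}\Big],\qquad \Delta(q)=\sum_j(q_j-p_j)^2\,\frac{1+\ell_t(q_j)}{V_t}.$$

The main estimate is the following. Its proof ends in Section 8.

**Proposition 5.1.** *For every $t$ and $q$,*

$$\Gamma_q\big(e^{u_t(X)+\lambda_tL}\big)\le\exp\{C_0\Delta(q)+C(\eta_t+h_t)\}.$$

**Lemma 5.2.** *We have $\sum_t(\eta_t+h_t)\lesssim\log\kappa$. Also, for each edge $jt$,*

$$p_{jt}\lesssim h_t\sum_{s\ge t}p_{js}.\tag{5.1}$$

*Proof.* At a vertex $t$, with $T=T_t$, let $\alpha_t=e_{T-1}/e_T$ and $\beta_t=e_{T+1}/e_T$. Omit an item, write $E_k$ for the resulting functions, and let $p'$ be the probability that the item is not chosen. Expanding in its weight gives

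$$\beta_t=\frac{E_T}{E_{T-1}}\Big(1-p'+p'\frac{E_{T-1}E_{T+1}}{E_T^2}\Big),\qquad \alpha_t=\frac{E_{T-1}}{E_T}\Big(p'+(1-p')\frac{E_{T-2}E_T}{E_{T-1}^2}\Big).\tag{5.2}$$

By (F1) and the numbering, for $j<t$ we have $\beta_t\le m_{jt}\le2\beta_t$ and $\alpha_j\le1/m_{tj}\le2\alpha_j$. Thus $p_{jt}\asymp\alpha_j\beta_t$. Since $h_t\ge q_{jt}(1)=m_{jt}/\sum_{s\ge t}m_{js}$, this proves (5.1).

A *class* means a side of a bipartite host, or all vertices otherwise. Let $\beta_{>t}$ list the $\beta_s$ with $s>t$ in the class of $t$. At most one such $s$ is not adjacent to $j$. By (F1), $e_x/e_{x-1}$ on the weights $(m_{js})_{s>t}$ is therefore at least $e_{x+1}/e_x$ on $\beta_{>t}$. So

$$-\log(1-q_{jt}(x))\le2\log\frac{e_{x+1}(\beta_{\ge t})}{e_{x+1}(\beta_{>t})},$$

except possibly for the last $x+1$ members of the class. For those use $\ell_t\lesssim\log\kappa$. The remaining terms telescope, and Lemma 4.2(a) bounds the total by $Cx\log\kappa$. Multiplying by $x^{-3}$ and summing gives $\sum h_t\lesssim\log\kappa$.

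Within a class, let $A_t$ be the sum of the $\alpha_i$ with $i<t$, with the largest omitted. This is nondecreasing in $t$. Since $V_s\ge1+\frac12\sum_{i<s}p_{is}$, each $j$ in that class satisfies

$$\varepsilon_{jt}\lesssim\min(1,\alpha_j/A_t).$$

Hence $\sum_{j<t}\varepsilon_{jt}\lesssim1$. Finally, $\alpha_j\le2(A_{j+1}-A_j)$ unless $\alpha_j$ exceeds twice the preceding maximum, which happens $O(\log\kappa)$ times. For the other $j$ we have $\varepsilon_{j,j+1}\lesssim1-A_j/A_{j+1}$, and these terms sum to $O(\log\kappa)$. □

*Proof of Theorem 1.1(a).* The sum $S_t$ of the weights in step 4 is at most $E_{\rho_t}[e^{u_t(X)}\prod F_j(Y_j)]$. Let $\nu$ be the corresponding tilt of $\rho_t$, and put $\pi_j=\nu(Y_j=1)$. Then

$$\log S_t\le E_\nu u_t(X)+\sum_jE_\nu\log F_j(Y_j)-\mathrm{KL}(\nu\|\rho_t).$$

Choose $q_j$ to attain the minimum in $P_{jt}(\pi_j)$. Proposition 5.1 and the entropy inequality $\mathrm{KL}(\nu\|\rho)\ge E_\nu f-\log E_\rho e^f$ give

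$$\mathrm{KL}(\nu\|\rho_t)\ge E_\nu u_t(X)+\sum_j\big[\lambda_t\pi_j+\mathrm{KL}(\pi_j\|p_j)-P_{jt}(\pi_j)\big]-C(\eta_t+h_t).$$

Substituting and using (4.2), we get

$$\log S_t\le\sum_ju_{jt}(x_j)+C(\eta_t+h_t).$$

Fix a realization $G$, and multiply its normalized step weights. All the $u$ terms cancel, and the forced choices in step 5 only increase its probability. By Lemma 5.2,

$$\sigma(G)\ge\kappa^{-C}\,\frac{\prod_v\rho_v(\text{the edges won by $v$ are as in }G)}{\prod_{v\text{ beats }w}m_{vw}/(m_{vw}+m_{wv})}\ge\frac{\kappa^{-C}}B.$$

The last step retains only the outcome in which the chosen spares are those of weight $1/\gamma$. □

*Proof of Theorem 1.1(b).* Regard $\prod_vZ_v$ as a polynomial in the edge weights. It is multiaffine and real stable, and all its multiaffine coefficients are positive. For each edge, with its two variables $x,y$, apply $\partial_x+\partial_y$ and set $x=y=0$. Call the final number $Z$.

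Fix the other variables at positive values during one such operation. It replaces $a+bx+cy+dxy$ by $b+c$. By (F2), the polynomial is at most $(a+bx)(a+cy)/a$. With $H(p)=p^p(1-p)^{1-p}$, it follows that

$$H(p)\inf_{x,y>0}\frac{a+bx+cy+dxy}{x^py^{1-p}}\le\frac{b^pc^{1-p}}{H(p)}\le b+c.$$

Use this on every edge, with $p$ its winning probability from Section 4.2. The resulting infimum factors over the vertices. By convexity in logarithmic coordinates, each factor is attained at the solution of (4.1). After simplification this gives $Z\ge B$.

We also have $Z=\sum_kc_k\gamma^{2k}$, where $\sum_kc_ka^{2n^2-k}b^k$ is the coefficient of $\prod z_v^{T_v}$ in the real stable polynomial

$$\prod_{vw}(z_v+z_w)\prod_v(z_v+a)^{2n}(z_v+b)^{2n}.$$

So $\sum c_kz^k$ has only negative real roots, and $Z\le c_0\exp(\gamma^2c_1/c_0)$. Here $c_0=N(d)$, and $\kappa$-stability gives $c_1\le4n^2(\kappa+n)N(d)$. Therefore $Z\le eN(d)$. □

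## 6. The Earlier Edges at a Vertex

Fix $t$, and write $V=V_t$, $T=T_t$ and $\tau_t=\alpha_t\beta_t$. In the *independent model* at $t$, an item of weight $m$ is chosen with odds $m/\beta_t$. Conditioning on size $T$ gives $\rho_t$. Sizes $T$ and $T+1$ have the same probability $P_0$, so both are modes.

By (5.2), the odds of choosing each item exceed its odds under $\rho_t$ by a factor in $[1,1/\tau_t]$. By (F3), the inclusion probabilities increase by at most 1 in total. The variance of the size is therefore between $V-2$ and $V$, and $P_0\asymp V^{-1/2}$.

Write $r$ for an upset probability in this model. By (5.2) and Lemma 4.1,

$$\begin{aligned}&p/2\le r\le p,\quad p-r\lesssim p^2/V&&\text{on earlier edges},\\&p\le r\le p/\tau_t&&\text{on later edges}.\end{aligned}\tag{6.1}$$

For the first line, note that conditioning an item to be absent changes the other inclusion probabilities by at most 1 in total.

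We can write $T$ minus the size as $L-R$, where $R=X+W$ and $W$ is an integer plus the number of chosen spares. The variables $L,X,W$ are independent, and $|ER-\sum_jr_j|\le1$.

Given $q$, define

$$k_j=1+\frac{(r_j-p_j)(q_j-p_j)}{p_j(1-p_j)},\qquad\tilde q_j=\frac{r_jq_j}{p_jk_j},\qquad\delta_j=\tilde q_j-r_j.$$

Then $k_j\asymp1$, $|\delta_j|\asymp|q_j-p_j|$, and $1-\tilde q_j\asymp1-q_j$. Also $|k_j-1|\lesssim p_j|\delta_j|/V$, so $\prod k_j\lesssim1$. If $\tilde E$ denotes the independent model with $r_j$ replaced by $\tilde q_j$, then

$$\Gamma_q(f)=\frac{\prod_jk_j}{P_0}\,\tilde E[f;L=R].\tag{6.2}$$

**Lemma 6.1.** *There is an absolute constant $C_0$ such that, with $\Delta=\Delta(q)$:*

(a) *If $f(L,X)\ge0$ satisfies $E[f(l,X);R=l]\le\operatorname{env}^R_1(l)$ for all $l\ge0$, then $\Gamma_q(f)\lesssim e^{C_0\Delta}$.*

(b) *$\Gamma_q(1)\le e^{C_0\Delta}$.*

*Proof.* (a) By (6.2), we need $\tilde E\operatorname{env}^R_1(L)\lesssim V^{-1/2}e^{C\Delta}$. This is immediate if $V\le8$ or $s_R^2\ge V/4$. Otherwise $m=\sum r_j$ lies in $[V/2,2V]$. Put $\tilde m=\sum\tilde q_j$.

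If $\tilde m\le m/2$, then $\tilde P(L>3m/4)\lesssim1/V$, and the envelope is $O(1/V)$ for $L\le3m/4$. This suffices.

If $\tilde m>m/2$, put $b_j=\min\{\log V,-\log(1-\tilde q_j)\}$. Separating the indices with $\tilde q_j>3/4$ gives $\sum\tilde q_jb_j\lesssim\tilde m+V\Delta$. By Jensen's inequality,

$$\widetilde{\operatorname{Var}}\,L+\tilde m/V\ge\sum_j\tilde q_je^{-b_j}\ge c\,\tilde m\,e^{-C\Delta}.$$

If $ce^{-C\Delta}\le2/V$, the claim is trivial. Otherwise $\widetilde{\operatorname{Var}}\,L\gtrsim Ve^{-C\Delta}$. The claim then follows from (F3), since the envelope has bounded sum.

(b) Part (a) gives $\Gamma_q(1)\lesssim e^{C\Delta}$, so we may assume that $\Delta$ is below any fixed positive constant.

First suppose that $V$ is bounded. Then we may assume all $q_j\le3/4$. By the log-concavity in (F2), applied to the unchosen items,

$$E_{\rho_t}\prod z_j^{Y_j}\le\exp\sum p_j(z_j-1).$$

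Take $z_j$ to be the odds ratio of $q_j$ to $p_j$. With $b_j=(q_j-p_j)/(1-q_j)$, this gives $\log\Gamma_q(1)\le\sum(b_j-\log(1+b_j))\lesssim V\Delta$, as required.

Now let $V$ be large. Put

$$y^2=\frac{\sum\delta_j^2}V\lesssim\Delta,\qquad w=\frac{\sum\delta_j}{\sqrt V}.$$

Cauchy–Schwarz gives $\sum p_j|\delta_j|\le Vy$. With $\zeta=e^{i\phi}-1$, define

$$\Psi(z_1,z_2)=\frac1{2\pi P_0}\int_{-\pi}^{\pi}E[e^{-i\phi R}]\ e^{(z_2-z_1)\zeta\sum\delta_j}\prod_j\big(1+(r_j+z_1\delta_j)\zeta\big)\,d\phi.$$

Then $\Gamma_q(1)=\Psi(1,1)\prod k_j$. We have

$$|1+(r+z\delta)\zeta|^2=1-r(1-r)|\zeta|^2+2\delta\operatorname{Re}(z\zeta)+|\zeta|^2\big(2r\delta\operatorname{Re}z+|z|^2\delta^2\big).$$

For $|z_1|y\le1/10$ and $|z_2w|\le1$, the integrand therefore has modulus at most $\exp(-V|\zeta|^2/4+\sqrt V|\zeta|)$. So $\Psi$ is bounded there, and its Taylor coefficients satisfy $|c_{ab}|\lesssim(10y)^a|w|^b$.

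We have $c_{00}=1$, and three other coefficients can be identified.

- Since sizes $T$ and $T+1$ are equally likely, $c_{01}=0$.
- Lemma 4.1 at size $T+1$ gives $c_{02}=\frac12Vw^2(e_Te_{T+2}/e_{T+1}^2-1)\le-w^2/4$.
- If only one $q_j$ differs from $p_j$, then $\Gamma_q(1)=1$. Hence $c_{10}=\sum(k_j^{-1}-1)=-\sum\log k_j+O(y^2)$.

For $|w|\le w_0$, a small absolute constant, it follows that

$$\log\Gamma_q(1)\le-w^2/4+C(|w|y+y^2+|w|^3)\lesssim y^2.$$

Suppose instead that $|w|>w_0$. We have $\prod k_j=1+O(y)$. Under $\tilde P$, the variable $L-R$ has mean $w\sqrt V+O(1)$ and variance $V+w\sqrt V+O(1+Vy)$. For $|w|\le V^{1/4}$, the normal approximation in (F3) gives

$$\Gamma_q(1)\le(1+O(y))e^{-w_0^2/3}+O(V^{-1/4})\le1.$$

For $|w|>V^{1/4}$, the envelope bound gives $\Gamma_q(1)\le C\sqrt Ve^{-cV^{1/4}}\le1$. □

## 7. The Later Edges at a Vertex

We now bound the correction $u_j$. We begin with a single edge, omitting subscripts.

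**Lemma 7.1.** *For every $\theta>0$ there is $C_\theta$ such that, for all $\pi,q\in[0,1]$,*

$$P(\pi)\le\theta\,\mathrm{KL}(\pi\|q)+C_\theta\,\pi\ell(q)/V+2C_0p^2/V.$$

*The last term may be omitted when $\pi\ge p$.*

*Proof.* Use the candidate $\pi$ in the minimum defining $P$. This gives $2C_0p^2/V$ if $\pi<p$, and $2C_0\pi\ell(\pi)/V$ otherwise. To bound the latter, choose $M$ with $\theta\log(M/e)\ge2C_0$.

If $\pi\ge Mq$, use $\mathrm{KL}(\pi\|q)\ge\pi\log(M/e)$. If $\pi<Mq$ and $\pi\le3/4$, use $\ell(\pi)\le2\pi\le2M\ell(q)$.

In the remaining case, $\pi>3/4$ and $\ell(q)\ge3/(4M)$. If $1-\pi\ge(1-q)/4$ or $1-q\le V^{-1/2}$, then $\ell(\pi)\le2+2\ell(q)$, which suffices. Otherwise $\mathrm{KL}(\pi\|q)\ge V^{-1/2}/4$, and we use

$$2C_0(1+\log V)/V\le\theta V^{-1/2}/4+O_\theta(1/V).\qquad\square$$

There is also an absolute $\theta\in(0,1/4)$ such that, whenever $r\le0.6$,

$$P(\pi)\le(1-4\theta)\,\mathrm{KL}(\pi\|r)+C(r-p)^2/V.\tag{7.1}$$

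To see this, use the candidate $r+\xi(\pi-r)$ with $\xi\le1/2$. Convexity and Pinsker's inequality give the coefficient $1-\xi+3C_0\xi^2$, which is below 1 for small $\xi$.

We fix the remaining constants in this order. Take this $\theta$ and put $C_2=C_\theta/\theta$. Choose $K$ large in terms of $C_2$. Put $C_1=C_\theta K^3$ and $A=3C_1+3$. Then choose $C_3$ large, and finally $\mu_0$ large. The choice of $C_1$ ensures that

$$C_\theta\,\ell_t(q_{jt}(x))/V_t\le\lambda_t\quad\text{for }x\le K.\tag{7.2}$$

**Lemma 7.2.** *Let $a$ be the law of $X$ in the independent model at $j$. There is $f_j\ge0$ with*

$$e^{u_j(x)}\le e^{C\eta_j}(1+f_j(x)),\qquad a(x)f_j(x)\lesssim\frac{\eta_j}{\tau_j}\operatorname{env}^X_A(x).$$

*If $\sum_tp_{jt}\le\mu_0$, we can also require $f_j(x)\le e^{C_2x}\mathbf 1_{x>K}$.*

*Proof.* Drop the index $j$, and let $t$ range over its later neighbors. Put $x_t=\sum_{s\ge t}Y_s$ and $q_t=q_{jt}(x_t)$. The maximizers in (4.2) define a law $\nu$ on the $Y_t$, supported on $X=x$, with conditional probabilities $\pi_t$. It satisfies

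$$u(x)=E_\nu\sum_t\big(P_t(\pi_t)-\lambda_t\pi_t\big)-\mathcal K,\qquad\mathcal K=E_\nu\sum_t\mathrm{KL}(\pi_t\|q_t).$$

By the chain rule, $\mathcal K$ is the relative entropy of $\nu$ from the independent model conditioned on $X=x$. So for every $\Phi$,

$$E_\nu\Phi-\mathcal K\le\log E[e^\Phi\mid X=x].\tag{7.3}$$

**Case 1: $\sum p_t\le\mu_0$.** Put $\Phi=C_2\sum_{t:\,x_t>K}Y_t\ell_t(q_t)/V_t$. By (5.1), $\sum p_t^2/V_t\lesssim\eta$. Lemma 7.1, (7.2) and (7.3) now give the first inequality with $f(x)=E[e^\Phi-1\mid X=x]$.

We have $\Phi\le C_2X\mathbf 1_{X>K}$, which proves the last assertion. Also

$$e^\Phi-1\le C_2X^3e^{C_2X}\sum_tY_th_t/V_t.$$

The mean of $X$ is bounded, so its exponential moments are too. Thus $E[(e^\Phi-1)e^{AX}]\lesssim\sum r_th_t/V_t\le\eta/\tau$, by (6.1). This gives the envelope bound.

**Case 2: $\sum p_t>\mu_0$.** Now $V_j$ is large. Hence $\tau\asymp1$, $p_t\le r_t\le\min(2p_t,0.6)$, and $r_t-p_t\lesssim p_t/V_j$. By (5.1), $(r_t-p_t)^2\lesssim p_th_t$.

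*Step 1: splitting the penalty.* Put $\bar\varepsilon_t=\min(1-4\theta,C_3\varepsilon_t)$. This is nonincreasing, and its first term $\bar\varepsilon$ is $O(\eta)$. Call $t$ *bad* if $C_3\varepsilon_t<1-4\theta$, $x_t>K$, and the odds of $q_t$ exceed $K$ times the odds of $r_t$. We claim that for every $\pi$,

$$P_t(\pi)-\lambda_t\pi\le\bar\varepsilon_t\mathrm{KL}(\pi\|r_t)+\theta\,\mathrm{KL}(\pi\|q_t)+\frac{Cp_th_t}{V_t}+\mathbf 1_{t\text{ bad}}\frac{C_\theta\pi\ell_t(q_t)}{V_t}.\tag{7.4}$$

If $\bar\varepsilon_t=1-4\theta$, use (7.1). Otherwise $\bar\varepsilon_t\ge C_3p_t/V_t$.

If the odds of $\pi$ are at most twice those of $r_t$, then $\pi\le\min(2r_t,3/4)$. So $P_t(\pi)\lesssim(\pi-p_t)^2/V_t$ and $(\pi-r_t)^2\le4r_t\mathrm{KL}(\pi\|r_t)$, which give (7.4).

For larger $\pi$, we have $\mathrm{KL}(\pi\|r_t)\ge\pi/50$, and we apply Lemma 7.1. If $x_t\le K$, its second term is covered by (7.2). If the odds of $q_t$ are at most $K$ times those of $r_t$, then $\ell_t(q_t)\le5Kp_t$, and that term is covered by the choice of $C_3$. Otherwise $t$ is bad. This proves (7.4).

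*Step 2: the entropy terms.* Let $\hat a=a/\max a$. Let $a_{>t}$ and $\mu_{>t}$ be the law and mean of $X_{>t}=\sum_{s>t}Y_s$ in the independent model, and put $\mu=EX$. For each $t$,

$$\begin{aligned}E_\nu\sum_{s\le t}\big[\mathrm{KL}(\pi_s\|r_s)-\mathrm{KL}(\pi_s\|q_s)\big]&=E_\nu\log\frac{a_{>t}(X_{>t})}{a(x)}\\&\le\log\frac1{\hat a(x)}+C+\frac12\log\frac{1+\mu}{1+\mu_{>t}}.\end{aligned}$$

By (5.1), the last logarithm is $O(\sum_{s\le t}h_s)$. Multiply by the drop in $\bar\varepsilon_t$ after $t$, taking the value after the last edge to be zero, and sum. This gives

$$E_\nu\sum_t\bar\varepsilon_t\mathrm{KL}(\pi_t\|r_t)\le\bar\varepsilon\mathcal K+\bar\varepsilon\log(1/\hat a(x))+C\eta.$$

Put $\Phi=C_2\sum_{t\text{ bad}}Y_t\ell_t(q_t)/V_t$ and $g(x)=E[e^\Phi-1\mid X=x]$. Together with (7.3) and (7.4), we obtain

$$e^{u(x)}\le e^{C\eta}\,\hat a(x)^{-\bar\varepsilon}(1+g(x))^\theta.\tag{7.5}$$

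*Step 3: the bad edges.* We show that

$$a(x)g(x)\lesssim\eta\operatorname{env}^X_A(x).\tag{7.6}$$

Let $r_t^*=Kr_t/(1-r_t+Kr_t)$. If $t$ is bad and $x_t=k$, then $a_{>t}(k-1)>Ka_{>t}(k)$. The modes of the law proportional to $K^ia_{>t}(i)$ are then below $k$, so $\sum_{s\ge t}r_s^*\le k+1$ by (F3). Let $I_k$ be the longest final interval of edges on which $\sum r_s^*\le k+1$. Write $X=X'+X''$, where $X''$ is the sum over $I_k$.

Put $z_t=\exp(C_2(1+\log V_t)/V_t)$ if $C_3\varepsilon_t<1-4\theta$, and $z_t=1$ otherwise. Then

$$r_t(1.01\cdot1.2\,z_t-1)\le0.14\,r_t^*.\tag{7.7}$$

Indeed, $r_t/r_t^*\le r_t+1/K$. If $r_t\le1/K$, use $z_t\le e^{C_2}$ and the size of $K$. If $r_t>1/K$, then either $z_t=1$ or $V_t\ge C_3/(2K)$. In both cases $z_t\le1.01$, and $r_t/r_t^*\le0.61$.

Let $D_k$ be the event that a bad edge exists and the first one has $x_t=k$. On $D_k$, all bad edges lie in $I_k$ and $X''\ge k$. Since $\mu_0$ is large, $e^{A/s_X}\le1.01$. So $(e^\Phi-1)\mathbf 1_{D_k}e^{A|X''-EX''|/s_X}$ is at most

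$$M_k=C_2k^3\Big(\sum_{t\in I_k}\frac{Y_th_t}{V_t}\Big)\,1.01^{k+1}\,1.2^{-k}\prod_{t\in I_k}(1.01\cdot1.2\,z_t)^{Y_t}.$$

By independence and (7.7), $EM_k\lesssim\eta k^3e^{-0.03k}$. The variable $M_k$ is independent of $X'$, and $s_{X'}^2\ge\max(1,s_X^2-k-1)$. So (F3) gives

$$\sup_iP(X'=i)\,e^{A|i-EX'|/s_X}\lesssim\sqrt k/s_X.$$

Multiplying these bounds and summing over $k$ proves (7.6).

*Step 4: conclusion.* By (7.6), $1+g\lesssim(1+\eta)/\hat a$. Since $\bar\varepsilon\le1-4\theta$,

$$\hat a\big[\hat a^{-\bar\varepsilon}(1+g)^\theta-1\big]\le\bar\varepsilon\,\hat a^{1-\bar\varepsilon}\log(1/\hat a)\,(1+g)^\theta+\hat ag\lesssim\eta(1+\eta)\hat a^{2\theta}+\hat ag.$$

Apply (F3) with rate $A/(2\theta)$ to the first term and (7.6) to the second. Take $f$ to be the bracket divided by $1+\eta$. The lemma follows from (7.5), because $1+(1+\eta)f\le e^\eta(1+f)$. □

## 8. Joining the Two Sides

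*Proof of Proposition 5.1.* Omit the subscript $t$, and take $f$ from Lemma 7.2. We have

$$e^{u(X)+\lambda L}\le e^{C\eta}\big[(1+f)+(1+f)(e^{\lambda L}-1)\big].\tag{8.1}$$

The convolution of $\operatorname{env}^X_A$ and $\operatorname{env}^W_A$ is $O(\operatorname{env}^R_{A-1})$. To check this, spend one unit of the decay rate on summing over the variable with the smaller scale.

*The second term.* Lemma 7.2 gives $a(1+f)\lesssim(1+\eta)\operatorname{env}^X_A$. When $\tau$ is small, this uses the last assertion of that lemma. Let $z=|l-ER|/s_R$. Since $ER\le3V$ and $\lambda=C_1h/V\le3C_1/s_R$, we have for $l\ge0$

$$e^{\lambda l}-1\le\lambda le^{\lambda l}\lesssim he^{Ch}e^{(3C_1+1)z}.$$

By the choice of $A$ and Lemma 6.1(a), this term contributes $O\big((1+\eta)he^{Ch}e^{C_0\Delta}\big)$.

*The first term.* It remains to prove

$$\Gamma_q(1+f)\le(1+C\eta)e^{C_0\Delta}.\tag{8.2}$$

Put $v=V-1$. If $v$ exceeds a fixed small constant, then $\tau\gtrsim1$ by Lemma 4.1, and (8.2) follows from Lemmas 6.1 and 7.2.

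Suppose that $v$ is small. Each item then has a likely state under $\rho_t$, and the probabilities of the unlikely states sum to at most $2v$. The likely configuration thus has size $T$. Let $L'$ count the items that are likely to be chosen but are not. Let $X'\ge X$ count those that are unlikely to be chosen but are. The size constraint is $L'=X'$.

In the independent model, $EL'\le2v$. So $w_k=P(X'=k)$ satisfies $w_0,w_1=P_0+O(v)$, where $P_0\asymp1$. Also $w_k\le w_0(w_1/w_0)^k/k!$. In particular, $w_k\le0.6P_0$ for $k\ge2$.

Put $\xi=\tilde P(L'\ge2)$. Since $f$ vanishes for $X\le K$, (6.2) and independence give

$$\Gamma_q(1)\le1+C'v-0.4\,\xi,\qquad\Gamma_q(f)\le C'\xi\,Ef(X),$$

where $C'$ does not depend on $K$. Lemma 7.2 bounds $Ef(X)$ in two ways. It is $O(\eta/v)$. It is also at most $\sum_{k>K}w_ke^{C_2k}$, which is at most $0.2/C'$ for large $K$.

If $\xi\ge5C'v$, the second bound gives $\Gamma_q(1+f)\le1$. Otherwise the first gives $\Gamma_q(f)\lesssim\eta$, and Lemma 6.1(b) gives (8.2).

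Substituting both estimates into (8.1) proves the proposition. □

## 9. Running Time

By Lemma 4.2(b), the iteration finds the log weights to accuracy $2^{-b}$ in $\kappa^{O(1)}(1+b)$ rounds. Given the tables (4.2), each weight in step 4 is a product over edges times a function of the number of upsets. A dynamic program therefore gives its conditional laws in $O(n^2)$ operations. One sample takes $O(n^3)$ operations and $O(n^2)$ flow computations.

Finite precision suffices. The numbering can be found by a topological sort of the wins whose computed probability exceeds $1/2+10^{-3}$. These wins are acyclic by Lemma 4.2(c). All upset probabilities are then below $0.502$, and the estimates above hold with this bound in place of $1/2$, with slightly different constants.

The quantities $V_t$, $h_t$ and the logarithms of all nonzero transition probabilities are Lipschitz in the log weights, with polynomial constants. The optimizations in $P_{jt}$ and (4.2) can be done to error $n^{-5}$ on a grid of mesh $\kappa^{-O(1)}$. For this, keep the minimizing variable at distance $\kappa^{-O(1)}$ from 0 and 1. Errors in (4.2) only add.

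We can thus compute every step weight within a factor $1\pm1/n$, and round the conditional probabilities to rationals. This loses only a constant factor in Theorem 1.1(a). The reported $\sigma(G)$ is the exact product of the rationals used.

## 10. Estimation and Exact Sampling

**Corollary 10.1.** *Let $d$ be $\kappa$-stable degrees of a zero–one table, simple digraph or tournament.*

(a) *The weight $1/\sigma(G)$ is an unbiased estimator of $N(d)$ with relative variance at most $e\kappa^C$. With $O(\kappa^C\epsilon^{-2}\log(2/\delta))$ runs, one estimates $N(d)$ to relative error $\epsilon$, or the uniform mean of a $[0,1]$-valued statistic to additive error $\epsilon$, with probability at least $1-\delta$.*

(b) *Accepting the output with probability $\kappa^{-C}/(B\sigma(G))$ gives an exactly uniform realization after at most $e\kappa^C$ runs on average.*

(c) *$B/e\le N(d)\le\kappa^CB$.*

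*Proof.* The variable $1/(N(d)\sigma(G))$ has mean 1 and lies in $[0,e\kappa^C]$, so (a) follows from Bernstein's inequality. In (b), each realization is produced and accepted with the same probability $\kappa^{-C}/B$. For (c), sum Theorem 1.1(a) over all realizations and use Theorem 1.1(b). □

Theorem 1.1(a) needs no stability. So the rejection sampler is exact, and confidence intervals based on the known maximum weight are valid, even if $\kappa$ was guessed too small. In that case only efficiency is lost.

Three limitations remain. The constants are large, and we have not tested the algorithm numerically. We prove no polynomial bound outside P-stable families. Finally, the undirected graphs of [Blitzstein and Diaconis 11] are not covered. For them, joining two half-edges does not preserve real stability, so the proof that $B$ is a lower bound fails. A closely related comparison between graphs and digraphs is an open problem in [Mehrdad 26].

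## References

[Anari and Oveis Gharan 17] N. Anari and S. Oveis Gharan. "A Generalization of Permanent Inequalities and Applications in Counting and Optimization." *Proc. STOC*, 2017.

[Barvinok 10] A. Barvinok. "On the Number of Matrices and a Random Matrix with Prescribed Row and Column Sums and 0–1 Entries." *Adv. Math.* 224 (2010).

[Bayati et al. 10] M. Bayati, J. H. Kim, and A. Saberi. "A Sequential Algorithm for Generating Random Graphs." *Algorithmica* 58 (2010).

[Bezáková et al. 12] I. Bezáková, A. Sinclair, D. Štefankovič, and E. Vigoda. "Negative Examples for Sequential Importance Sampling of Binary Contingency Tables." *Algorithmica* 64 (2012).

[Blanchet 09] J. H. Blanchet. "Efficient Importance Sampling for Binary Contingency Tables." *Ann. Appl. Probab.* 19 (2009).

[Blitzstein and Diaconis 11] J. Blitzstein and P. Diaconis. "A Sequential Importance Sampling Algorithm for Generating Random Graphs with Prescribed Degrees." *Internet Math.* 6 (2011), 489–522.

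[Borcea et al. 09] J. Borcea, P. Brändén, and T. M. Liggett. "Negative Dependence and the Geometry of Polynomials." *J. Amer. Math. Soc.* 22 (2009).

[Chen et al. 05] Y. Chen, P. Diaconis, S. Holmes, and J. S. Liu. "Sequential Monte Carlo Methods for Statistical Analysis of Tables." *J. Amer. Statist. Assoc.* 100 (2005).

[Erdős et al. 22] P. L. Erdős, C. Greenhill, T. R. Mezei, I. Miklós, D. Soltész, and L. Soukup. "The Mixing Time of Switch Markov Chains: A Unified Approach." *European J. Combin.* 99 (2022).

[Fu et al. 26] W. Fu, Q. Qin, and G. Wang. "Spectral Gap for the Binary Fixed-Margin Swap Chain." arXiv:2606.22636, 2026.

[Gurvits 11] L. Gurvits. "Unleashing the Power of Schrijver's Permanental Inequality with the Help of the Bethe Approximation." arXiv:1106.2844, 2011.

[Gurvits 15] L. Gurvits. "Boolean Matrices with Prescribed Row/Column Sums and Stable Homogeneous Polynomials." *Inform. and Comput.* 240 (2015).

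[Harrison and Miller 13] M. T. Harrison and J. W. Miller. "Importance Sampling for Weighted Binary Random Matrices with Specified Margins." arXiv:1301.3928, 2013.

[Huber 06] M. Huber. "Exact Sampling from Perfect Matchings of Dense Regular Bipartite Graphs." *Algorithmica* 44 (2006).

[Jerrum and Sinclair 90] M. Jerrum and A. Sinclair. "Fast Uniform Generation of Regular Graphs." *Theoret. Comput. Sci.* 73 (1990).

[Jerrum et al. 04] M. Jerrum, A. Sinclair, and E. Vigoda. "A Polynomial-Time Approximation Algorithm for the Permanent of a Matrix with Nonnegative Entries." *J. ACM* 51 (2004).

[Mehrdad 26] B. Mehrdad. "A Sharp Inequality between Permanents and Hafnians, and Graphs with a Given Degree Sequence." arXiv:2612.49452, 2026.

[OpenAI 26] OpenAI. "Polynomial Mixing of the Switch Chain for Every Graphical Degree Sequence." Preprint, github.com/openai/math, 2026.

[Pitman 97] J. Pitman. "Probabilistic Bounds on the Coefficients of Polynomials with Only Real Zeros." *J. Combin. Theory Ser. A* 77 (1997).

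[Straszak and Vishnoi 19] D. Straszak and N. K. Vishnoi. "Belief Propagation, Bethe Approximation and Polynomials." *IEEE Trans. Inform. Theory* 65 (2019).

[Vontobel 13] P. O. Vontobel. "The Bethe Permanent of a Nonnegative Matrix." *IEEE Trans. Inform. Theory* 59 (2013).

[Wagner 11] D. G. Wagner. "Multivariate Stable Polynomials: Theory and Applications." *Bull. Amer. Math. Soc.* 48 (2011).
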